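\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\tr}{\operatorname{tr}}

\title{\LARGE \bf Expressive Power of Deep Bi-Lipschitz Structured State-space Models for Stably Invertible Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured State-space Models (SSMs) with bi-Lipschitz scaffoldings have been proposed as surrogates for contraction-based control. We determine how well deep models of this kind approximate a smooth contracting plant with a contracting causal inverse, for inputs of bounded amplitude over an infinite horizon. First, the simulation error can be made arbitrarily small without any additional channel between the blocks, even for scalar plants. Second, the incremental error of such square models, which governs the transfer of contraction certificates, has a floor that no depth or state dimension removes. The best relative incremental error lies between $1-e^{-\delta}$ and $e^{2\delta}-1$, where $\delta$ is an explicit measure of how the poles and zeros of the plant vary over its periodic trajectories. Third, one lifted feature per layer removes the floor. For such plants with a one-step delay, inverting a suitable lifted surrogate yields a contracting, offset-free loop with the true plant on any prescribed operating range. For some plants, no square surrogate attains the same rate in this loop. No bound on the depth is given.
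\end{abstract}

\section{Introduction}
Indirect data-driven control fits a surrogate to the plant and then designs a controller for the surrogate. The model class must be structured enough for synthesis, and it must contain a good approximation of the plant. For designs based on contraction theory \cite{LS}, a small simulation error is not enough. To carry contraction from the model to the plant by a small-gain argument, the modelling error must have a small \emph{incremental} gain.

Zakwan \emph{et al.} \cite{source} proposed Structured State-space Models (SSMs) for this purpose. Their model is a Linear Recurrent Unit (LRU) \cite{LRU} placed between two static bi-Lipschitz maps, called scaffoldings. Their guarantees concern one identified layer, and the behaviour on the plant is assessed by simulation. The bi-Lipschitz assumption is central to their analysis, but it has a price. A bi-Lipschitz readout cannot reduce the dimension, which excludes the wide readouts used in the known universality theorems. We ask which plants are lost, and whether depth recovers them.

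We answer this for smooth plants $F$ with $m$ inputs and $m$ outputs that are contracting and have a contracting causal inverse. Fix a decay factor $\rho<1$ larger than those of the plant and its inverse, and an input amplitude $R$. Along an $N$-periodic trajectory, let $M$ and $M^\times$ be the monodromy matrices of the plant and of its inverse. Set
\begin{equation}\label{eq:intro}
\delta=\sum_{N\ge1}\frac{\rho^{-N}}{2mN}\operatorname{osc}\big(\tr M-\tr M^\times\big),
\end{equation}
where $\operatorname{osc}$ is the maximum minus the minimum over $N$-periodic inputs of amplitude at most $R$. Call an SSM \emph{square} if all signals between its blocks have dimension $m$. We prove that the infimum $\mathcal E^\star$ of the relative incremental error, over square SSMs of all depths and state dimensions, satisfies
\[
1-e^{-\delta}\le\mathcal E^\star\le e^{2\delta}-1 .
\]
The upper bound holds even if the model is required to be bi-Lipschitz and to have an arbitrarily small simulation error.

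{\bf Related work: }
Deep SSMs are cascades of Wiener models \cite{Bonassi}. For $m=1$, square SSMs are the single-branch models of block-oriented identification. Schoukens \emph{et al.} \cite[Thm.~10]{Schoukens} showed that the poles and zeros of such a model do not move with the setpoint, and noted that their tests are necessary but not sufficient. Our lower bound extends their observation to periodic trajectories and several channels. The main work lies in the converse: for the plants considered, the periodic test is the only obstruction in incremental gain, and there is no obstruction in simulation error.

Universality in simulation error is known for a bank of filters with a nonlinear readout \cite{BC} and for wide SSMs \cite{WX,Orvieto}. In these results, the width grows with the accuracy. Results for convolutional networks with few channels \cite{LSL,flows} concern signals of a fixed finite length and non-causal filters, while \cite{Teshima} concerns static invertible maps. Zhang, Wang and Manchester \cite{ZWM1,ZWM2} study contracting systems with contracting inverses, parametrise a family of them using nonlinear recurrences, and apply it to internal model control. Our results show that linear recurrences suffice to approximate every smooth system of this type.

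The strategy of joining a map to its linearisation and splitting the resulting flow is due to Anders\'en--Lempert and Forstneri\v{c}--Rosay \cite{AL,FR}; see \cite{AS} for related methods in deep learning. Here the Lie algebra generated by the layers has infinite codimension, and we identify it exactly. The remaining directions are handled by small, rapidly oscillating corrections in the spirit of \cite{Nash}.

For the above plants and bounded inputs, we obtain:
\begin{itemize}
\item universality of square bi-Lipschitz SSMs in simulation error, with the two-sided bound on the incremental error (Theorem~\ref{thm:main});
\item a necessary and sufficient condition for approximation in incremental gain (Corollary~\ref{cor:iff});
\item universality in incremental gain with one lifted feature per layer (Theorem~\ref{thm:lift});
\item closed-loop guarantees on the true plant for an inversion-based controller, and a plant on which square surrogates cannot provide them (Theorem~\ref{thm:control} and Proposition~\ref{prop:nogo}).
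\end{itemize}

Section~\ref{sec:pre} defines the models, the plants and the error measures. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:ex} evaluates the bounds for a DC motor, and Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:pre}

\paragraph*{Notations}
We fix $m\ge1$ and $\rho\in(0,1)$. Euclidean and spectral norms are written $|\cdot|$, and $e_1$ is the first basis vector. The space $\ell^\infty$ consists of the bounded sequences $u:\mathbb Z\to\R^m$. Its closed ball of radius $R$ is $\Ball_R$, its $N$-periodic elements form $\Per_N$, and $\Delta$ is the unit delay. Let $\mathcal B$ be the Banach algebra of block lower triangular matrices $A=(A_{kl})_{k,l\in\mathbb Z}$ with
\[
\|A\|=\sum_{j\ge0}\rho^{-j}\sup_k|A_{k,k-j}|<\infty .
\]
This norm dominates every induced $\ell^p$ norm. A map between Banach spaces is called \emph{smooth} if it is $C^\infty$ and if it and each of its derivatives are bounded on bounded sets.

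\subsection{Deep SSMs}
As in \cite{source}, a layer is a system
\[
x_{k+1}=Ax_k+B\mathcal S_u(u_k),\quad
y_k=\mathcal S_y\big(Cx_k+D\mathcal S_u(u_k)\big),
\]
with $\mathcal S_u:\R^m\to\R^{n_{\bar u}}$ and $\mathcal S_y:\R^{n_{\bar y}}\to\R^m$. We take $A$ Schur stable and the scaffoldings $C^1$. The state dimension is arbitrary, and may be zero. A layer acts on $\ell^\infty$ through its unique bounded solution. An SSM is a finite cascade of layers. It is \emph{square} if $n_{\bar u}=n_{\bar y}=m$ in every layer.

\subsection{Contracting plants and incremental error}
\begin{defn}
The class $\mathcal C$ consists of the differentiable maps $F:\ell^\infty\to\ell^\infty$ that commute with $\Delta$ and whose derivative $DF$ is a smooth map into $\mathcal B$. The group $\mathcal G$ of \emph{stably invertible plants} consists of the bijections $F$ with $F,F^{-1}\in\mathcal C$.
\end{defn}

To relate this to contraction, consider a smooth system
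\begin{equation}\label{eq:ss}
x_{k+1}=a(x_k,u_k),\qquad y_k=c(x_k,u_k),
\end{equation}
with Jacobians $A_k,B_k,C_k,D_k$ along a solution. Suppose that $|A_{k+j-1}\cdots A_k|\le c_0\rho_0^j$ along all solutions, with $\rho_0<\rho$. A uniformly bounded contraction metric gives such an estimate. Each bounded input then has a unique bounded solution, obtained by sending the initial time to $-\infty$. The matrix $I-\Delta\operatorname{diag}(A_k)$ has a uniformly bounded inverse in $\mathcal B$. By the implicit function theorem, the input-output map belongs to $\mathcal C$. It belongs to $\mathcal G$ if, in addition, every $c(x,\cdot)$ is a diffeomorphism and the inverse system is contracting in the same sense.

\begin{defn}
The class $\Sigma$ consists of the square SSMs whose scaffoldings are smooth and bi-Lipschitz and whose layers all belong to $\mathcal G$. The class $\Sigma^+$ is defined in the same way, except that $n_{\bar u}=m+1$ is also allowed.
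\end{defn}

Models in either class can be inverted causally and stably, layer by layer. For an operator $F$ and a matrix function $A$, put
\begin{gather*}
|F|_R=\sup_{u\in\Ball_R}\|F(u)\|_\infty,\qquad
\|A\|_R=\sup_{u\in\Ball_R}\|A(u)\|,\\
\|F\|_{1,R}=|F|_R+\|DF\|_R .
\end{gather*}
The \emph{simulation error} of a model $S$ is $|S-F|_R$. Its \emph{relative incremental error} is
\[
\mathcal E_R(F,S)=\|(DF)^{-1}DS-I\|_R\in[0,\infty].
\]

An element of $\mathcal C$ has the form $F(u)_k=f(u_k,u_{k-1},\dots)$. We identify it with $f(\xi_0,\xi_1,\dots)$ and write $\partial_j=\partial/\partial\xi_j$. If $f$ is a polynomial in finitely many $\xi_j$, we call it a \emph{polynomial field}. A function of $u$ is \emph{fading} if it is continuous on each ball in the product topology, for which balls are compact.

\begin{lem}\label{lem:fading}
Let $F\in\mathcal C$.
\begin{enumerate}
\item[(a)] The entries of $F(u)$, $DF(u)$ and $D^2F(u)[v]$ are fading.
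\item[(b)] If $A(u)$ is lower triangular with fading entries and $A(\Delta u)=\Delta A(u)\Delta^{-1}$, then
\[
\|A\|_R=\sum_{j\ge0}\rho^{-j}\sup_{u\in\Ball_R}|A(u)_{0,-j}| .
\]
The same holds for functions of a pair $(u,v)$.
\item[(c)] $F$ is a limit of polynomial fields in $\|\cdot\|_{1,R}$.
\end{enumerate}
\end{lem}
\begin{proof}
On a ball, $|f(\xi)-f(\xi')|\le C\sum_j\rho^j|\xi_j-\xi_j'|$. The derivatives are uniform limits of difference quotients, which proves (a). In (b), the inequality $\le$ is immediate, and equality is attained at an input whose shifts are dense in $\Ball_R$. By (a), (b) and dominated convergence, the truncations $f(\xi_0,\dots,\xi_n,0,\dots)$ converge to $f$ in $\|\cdot\|_{1,R}$. The Weierstrass theorem in $C^1$ then gives (c).
\end{proof}

A family $F_t$ is \emph{smooth} if $(t,u)\mapsto(F_t(u),DF_t(u))\in\ell^\infty\times\mathcal B$ is smooth. A \emph{smooth path} in $\mathcal G$ is a smooth family whose inverses also form a smooth family. We use two standard facts. First, if $|G|_R<R'$, the chain rule shows that $F\circ G$ varies continuously in $\|\cdot\|_{1,R}$ when $F$ and $G$ vary in $\|\cdot\|_{1,R'}$ and $\|\cdot\|_{1,R}$. Second, a smooth compactly supported $g(\xi_0,\dots,\xi_n)$ has a flow $\exp(sg)\in\mathcal G$, which is smooth in $s$ and in any parameters of $g$. This follows by solving $u'=g(u)$, $A'=Dg(u)A$ in $\ell^\infty\times\mathcal B$.

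\section{Main results}\label{sec:main}
We first derive the obstruction and then show that there is no other.

\subsection{Periodic invariants of square SSMs}
Let $A$ be lower triangular with $A_{k+N,l+N}=A_{kl}$. Its cyclic reformulation \cite{BiCo} is the matrix $\hat A(z)$ of formal power series with blocks
\[
\hat A(z)_{kl}=\sum_{j\ge0,\ k-j\equiv l\ (\mathrm{mod}\ N)}A_{k,k-j}z^j,\quad 0\le k,l<N .
\]
Writing $[z^N]$ for the coefficient of $z^N$, define
\begin{align*}
\tau_N(A)&=\frac{[z^N]\tr\hat A(z)}{mN}=\frac1{mN}\sum_{k=0}^{N-1}\tr A_{k,k-N},\\
\lambda_N(A)&=\frac1{mN}[z^N]\log\frac{\det\hat A(z)}{\det\hat A(0)} .
\end{align*}
The second definition requires invertible diagonal blocks. Since $\widehat{AB}=\hat A\hat B$, we have $\tau_N(AB)=\tau_N(BA)$ and, using Jacobi's formula,
\begin{equation}\label{eq:rules}
\begin{gathered}
\lambda_N(AB)=\lambda_N(A)+\lambda_N(B),\\
\tfrac{d}{dt}\lambda_N(A_t)=\tau_N(\dot A_tA_t^{-1}).
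\end{gathered}
\end{equation}
Also, $|\tau_N(A)|\le\sup_k|A_{k,k-N}|$.

For $u\in\Per_N$, write $\lambda_NF(u)=\lambda_N(DF(u))$ and $\tau_NX(u)=\tau_N(DX(u))$. These are shift-invariant functions on $\Per_N$, or equivalently cyclically invariant functions of $(\xi_0,\dots,\xi_{N-1})$. We call $\tau_NX$, $N\ge1$, the \emph{traces} of $X$.

\begin{defn}
For $F\in\mathcal G$, let
\[
\delta_R(F)=\sum_{N\ge1}\rho^{-N}\min_{c\in\R}\ \max_{\Per_N\cap\Ball_R}|\lambda_NF-c| .
\]
For $X\in\mathcal C$, let $d_R(X)$ be the same sum with $\tau_NX$ in place of $\lambda_NF$.
\end{defn}

The seminorm $d_R$ satisfies $d_R(X)\le\|DX\|_R$ by Lemma~\ref{lem:fading}. Let $\Lambda_N(R)$ be the maximum of $|D(\lambda_NF)(u)v|$ over $u,v\in\Per_N\cap\Ball_R$. Equation \eqref{eq:rules} and Lemma~\ref{lem:fading}, applied to $D^2F(u)[v]DF(u)^{-1}$, give
\begin{equation}\label{eq:sum}
\delta_R(F)\le\sum_{N\ge1}\rho^{-N}\Lambda_N(R)<\infty .
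\end{equation}

For the plant \eqref{eq:ss}, let $M$ and $M^\times$ be the products over one period of $A_k$ and of $A_k-B_kD_k^{-1}C_k$. By the Schur complement formula, $\det\widehat{DF}(z)$ is a constant multiple of $\det(I-z^NM^\times)/\det(I-z^NM)$. Hence
\begin{equation}\label{eq:floquet}
\lambda_NF=\frac{\tr M-\tr M^\times}{mN},
\end{equation}
and $\delta_R(F)$ is the number in \eqref{eq:intro}.

\begin{prop}[Error floor]\label{prop:lower}
For every $F\in\mathcal G$ and every square SSM $S$, $\mathcal E_R(F,S)\ge1-e^{-\delta_R(F)}$.
\end{prop}
\begin{proof}
Put $E=(DF)^{-1}DS-I$. We may assume $q=\|E\|_R<1$. Let $u\in\Per_N\cap\Ball_R$. Then $DS(u)$ has invertible diagonal blocks, and so does each of its factors in the chain rule. A scaffolding contributes a block diagonal factor, for which $\lambda_N=0$. An LRU contributes a factor independent of $u$. Thus $\lambda_NS(u)$ is a constant $c_N$. Integrating \eqref{eq:rules} along $I+tE(u)$ gives
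\[
c_N-\lambda_NF(u)=\tau_N\big(\log(I+E(u))\big).
\]
The entries of $DS$ are fading because the LRUs are stable, and hence so are those of $\log(I+E)$. Lemma~\ref{lem:fading}(b) yields $\delta_R(F)\le\|\log(I+E)\|_R\le-\log(1-q)$.
\end{proof}

\subsection{Vector fields generated by SSM layers}
Polynomial fields form a Lie algebra under $[f,g]=Df\,g-Dg\,f$. Let $\mathfrak g$ be the subalgebra generated by the static polynomial fields $\phi(\xi_0)$ and the linear fields $E\xi_j$, where $E\in\R^{m\times m}$ and $j\ge0$. These generators are the infinitesimal scaffoldings and LRUs. Since $\tau_N$ vanishes on commutators of matrices,
\begin{equation}\label{eq:trbr}
\tau_N[f,g]=D(\tau_Nf)\,g-D(\tau_Ng)\,f\quad\text{on }\Per_N .
\end{equation}

\begin{thm}[Generated fields]\label{thm:lie}
For every $m\ge1$, a polynomial field belongs to $\mathfrak g$ if and only if each of its traces is constant.
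\end{thm}
\begin{proof}
The generators have constant traces, so necessity follows from \eqref{eq:trbr}.

\emph{Step 1: reduction to symbols.}
For a polynomial field $f(\xi_0,\dots,\xi_n)$ with $n\ge1$, call the matrix $A=\partial_nf$ its symbol of order $n$. Let $\mathcal A_n$ be the space of these symbols, and $\mathcal L_n$ the subspace arising from $f\in\mathfrak g$. The function $\tau_nf$ is the cyclic average of $\frac1m\tr A(\xi_0,\dots,\xi_{n-1},\xi_0)$. Denote it by $\tau(A)$, and let $\mathcal K_n$ be the kernel of $\tau$ in $\mathcal A_n$.

It suffices to prove $\mathcal K_n\subset\mathcal L_n$ for all $n$. Indeed, let $f(\xi_0,\dots,\xi_n)$ have constant traces, with $\tau_nf=c$. Then $\partial_nf-cI\in\mathcal K_n$. Subtracting $c\,\xi_n$ and an element of $\mathfrak g$ removes the dependence on $\xi_n$ and keeps the traces constant. After $n$ such steps, a static field remains.

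We use two rules, both of which follow from the chain rule. For $A\in\mathcal A_p$ and $B\in\mathcal A_q$, put $A*B=A(\xi_0,\dots,\xi_p)B(\xi_p,\dots,\xi_{p+q})$. Taking the symbol of a bracket gives
\begin{equation}\label{eq:r1}
A\in\mathcal L_p,\ B\in\mathcal L_q\ \Rightarrow\ A*B-B*A\in\mathcal L_{p+q}.
\end{equation}
Bracketing with a static field $\phi$ shows that $\mathcal L_n$ is invariant under
\begin{equation}\label{eq:r2}
A\mapsto\sum_{j=0}^n\partial_jA\,[\phi(\xi_j)]+A\phi'(\xi_n)-\phi'(\xi_0)A .
\end{equation}
Constant matrices belong to every $\mathcal L_n$.

\emph{Step 2: $m=1$, symbols in two variables.}
Write $x=\xi_0$ and $y=\xi_n$. We show that $\mathcal L_n$ contains
\[
\mathcal T_n=\R+(x-y)\R[x,y].
\]
Let $V_d$ be the $d$-dimensional space of homogeneous polynomials of degree $d$ that vanish on $x=y$. Rule \eqref{eq:r2} with $A=1$ and $\phi=\xi^{d+1}$ gives $y^d-x^d\in\mathcal L_n$. For $\phi=\xi^2$, the rule is the operator
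\[
P:\ x^ay^b\mapsto(a-2)x^{a+1}y^b+(b+2)x^ay^{b+1}.
\]
It maps $V_{d-1}$ into $V_d$. It raises the degree in $y$ by exactly one, so it is injective and $x^d$ is not in its range.

We claim that $y^d-x^d\notin PV_{d-1}$. For $d=1$, this holds because $V_0=0$. For $d=2$, it follows from $P(y-x)=x^2-4xy+3y^2$. Let $d\ge3$. The operator $P$ preserves the span of the monomials with $a\le2$, and also the span of those with $a\ge3$. If $y^d-x^d$ were in its range, $x^d$ would be as well, which proves the claim. Counting dimensions gives $V_d=PV_{d-1}+\R(y^d-x^d)$, so $V_d\subset\mathcal L_n$ by induction.

\emph{Step 3: $m=1$, all symbols.}
Identify $\xi_0^{a_0}\cdots\xi_n^{a_n}\in\mathcal A_n$ with the word $\mathsf u^{a_0}\mathsf z\mathsf u^{a_1}\cdots\mathsf z\mathsf u^{a_n}$ in two non-commuting letters. The product $*$ becomes concatenation. Two words have the same image under $\tau$ exactly when they are cyclic rotations of each other, and distinct images are linearly independent. Hence $\mathcal K_n$ is spanned by commutators $[a,b]=ab-ba$ of words.

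Let $\mathfrak m$ be the Lie algebra generated by all $\mathcal T_n$ under this commutator. By \eqref{eq:r1}, $\mathfrak m\subset\bigoplus_n\mathcal L_n$. It contains $\mathsf z$, $\mathsf z^2$ and all $[\mathsf u^a,\mathsf z^b]$. The derivation $[\mathsf u^a,\cdot]$ acts on $\mathcal T_n$ as multiplication by $x^a-y^a$, so it preserves $\mathfrak m$. Thus $\mathfrak m$ is invariant under $[\mathsf x,\cdot]$ and $[\mathsf x^2,\cdot]$ for either letter $\mathsf x$.

We prove that $\mathfrak m$ contains every commutator of words, by induction on the total length $l$. The case $l\le1$ is trivial. By the identity
\begin{equation}\label{eq:abc}
[ab,c]=[a,bc]+[b,ca],
\end{equation}
it suffices to treat $[\mathsf x,w]$, where $\mathsf x$ is a letter and $w$ has length $l-1$. We work modulo $\mathfrak m$. The induction hypothesis and the invariance show that $[\mathsf x,w]$ is unchanged when $w$ is rotated. For the same reason, if $v$ has length $l-2$, then
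\[
[\mathsf x^2,v]=[\mathsf x,\mathsf xv]+[\mathsf x,v\mathsf x]\equiv2[\mathsf x,\mathsf xv]
\]
is unchanged when $v$ is rotated. We may therefore remove one $\mathsf x$ from the cyclic word $w$ and insert it anywhere else. Repeating this brings $w$ to the form $\mathsf x^a\mathsf y^b$, where $\mathsf y$ is the other letter. Finally, \eqref{eq:abc} gives
\[
(a+1)[\mathsf x,\mathsf x^a\mathsf y^b]\equiv[\mathsf x^{a+1},\mathsf y^b]\equiv0 .
\]
This settles the case $m=1$.

\emph{Step 4: $m\ge2$ and $n=1$.}
From now on, $v,w$ are constant columns and $\alpha,\beta$ are constant rows. The space $\mathcal A_1$ is spanned by the symbols $X(\xi_0)r'(\xi_1)$, where $X$ is a static field and $r$ is a scalar polynomial. Rule \eqref{eq:r2} sends this symbol to
\begin{equation}\label{eq:r3}
[X,\phi](\xi_0)\,r'(\xi_1)+X(\xi_0)\,(r'\phi)'(\xi_1).
\end{equation}
Let $\alpha\ne0$ and $\alpha v=0$, and let $p$ be a scalar polynomial. Take $X=e_1$, $r(\xi)=\alpha\xi$ and $\phi=qv$, where $q'e_1=-p$. This gives $p(\xi_0)v\alpha\in\mathcal L_1$. Such matrices $v\alpha$ span the traceless matrices. Hence $A(\xi_0)\equiv\frac1m\tr A(\xi_0)\,I$ modulo $\mathcal L_1$, for every polynomial matrix $A(\xi_0)$.

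Now let $X=pv$ and let $r$ be arbitrary. Apply \eqref{eq:r3} to $X(\xi_0)\alpha\in\mathcal L_1$, choosing $\phi$ with $\alpha\phi=r$. Since $\alpha X=0$, we have $\alpha[X,\phi]=-r'X$. Therefore
\[
X(\xi_0)r'(\xi_1)\equiv-[X,\phi](\xi_0)\,\alpha\equiv\tfrac1m(r'X)(\xi_0)\,I .
\]
As $m\ge2$, every $v$ admits such an $\alpha$. Thus $A\equiv\tau(A)I$ on all of $\mathcal A_1$, and $\mathcal K_1\subset\mathcal L_1$.

\emph{Step 5: $m\ge2$ and $n\ge2$.}
Assume $\mathcal K_k\subset\mathcal L_k$ for $k<n$, and work modulo $\mathcal L_n$. For scalar polynomials, write $\langle q_0,\dots,q_j\rangle=\prod_iq_i(\xi_i)$, and abbreviate $\langle p\rangle=\langle p_0,\dots,p_{n-1}\rangle$. The $d$-th powers of a dense set of linear forms span the homogeneous polynomials of degree $d$. Hence $\mathcal A_n$ is spanned by the symbols
\[
\langle p\rangle\,a(\xi_n)\,\pi,\qquad \pi=v\alpha,\quad\alpha v=1,\quad a(\xi)=(\alpha\xi)^d .
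\]
Let $\pi'=w\beta$, where $\beta w=1$ and $\alpha w=\beta v=0$. Apply \eqref{eq:r1} to $p_0(\xi_0)v\beta\in\mathcal K_1$ and $\langle p_1,\dots,p_{n-1}\rangle a(\xi_{n-1})w\alpha\in\mathcal K_{n-1}$. This gives
\begin{equation}\label{eq:rot}
\langle p\rangle\,a(\xi_n)\,\pi\equiv\langle p_1,\dots,p_{n-1},ap_0\rangle\,\pi' .
\end{equation}

Next, let $E=v\beta\neq0$ be any matrix with $\beta v=0$. For every $\alpha$ with $\alpha v=1$, we have $\pi E=E$ and $E\pi=0$. For $1\le k<n$, apply \eqref{eq:r1} to
\begin{gather*}
\langle p_0,\dots,p_{k-1}\rangle\big(a(\xi_0)-a(\xi_k)\big)\pi\in\mathcal K_k,\\
\langle p_k,\dots,p_{n-1}\rangle E\in\mathcal K_{n-k}.
\end{gather*}
We obtain $\langle p\rangle(a(\xi_0)-a(\xi_k))E\equiv0$. By linearity, this holds for all polynomials $a$ and then for all traceless $E$. So for traceless $E$, all factors in $\langle p\rangle E$ can be moved to the variable $\xi_0$, and the order of the $p_i$ does not matter.

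Now use \eqref{eq:rot} with $a=1$, once as written and once with $\pi$ and $\pi'$ exchanged:
\begin{align*}
\langle p\rangle(\pi-\pi')&\equiv\langle p_1,\dots,p_{n-1},p_0\rangle(\pi'-\pi)\\
&\equiv-\langle p\rangle(\pi-\pi').
\end{align*}
The matrices $\pi-\pi'$ are the conjugates of $\operatorname{diag}(1,-1,0,\dots,0)$, which span the traceless matrices. Hence $\langle p\rangle E\equiv0$ for traceless $E$, and $\langle p\rangle\pi\equiv\frac1m\langle p\rangle I$. Equation \eqref{eq:rot} with $a=1$ now shows that the class of $\langle p\rangle I$ is invariant under rotation. With general $a$, it gives $A\equiv\tau(A)I$ on a spanning set of $\mathcal A_n$. Thus $\mathcal K_n\subset\mathcal L_n$.
\end{proof}

\subsection{From vector fields to deep SSMs}
In this subsection, $\mathcal M$ stands for $\Sigma$ or $\Sigma^+$.

\begin{defn}
A field $X\in\mathcal C$ is \emph{$\eta$-attainable} by $\mathcal M$ on $\Ball_R$ if, for each $\gamma>0$ and all sufficiently small $h>0$, some $\Phi\in\mathcal M$ has the form
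\begin{equation}\label{eq:att}
\Phi=I+h(X+E),\quad|E|_R\le\gamma,\quad\|DE\|_R\le\eta+\gamma .
\end{equation}
\end{defn}

\begin{lem}[Following a path]\label{lem:path}
Let $G_t$, $t\in[0,1]$, be a smooth path in $\mathcal G$ with $G_0=I$. Suppose that $\sup_t|G_t|_R<R'$, and that $\|DG_t\|_R$ and $\|(DG_t)^{-1}\|_R$ are at most $\kappa$. Suppose also that every $X_t=\dot G_t\circ G_t^{-1}$ is $\eta$-attainable by $\mathcal M$ on $\Ball_{R'}$. Then, for each $\varepsilon>0$, some $S\in\mathcal M$ satisfies
\[
|S-G_1|_R\le\varepsilon,\qquad\mathcal E_R(G_1,S)\le e^{\kappa^2\eta}-1+\varepsilon .
\]
\end{lem}
\begin{proof}
Fix $\gamma>0$. The map $t\mapsto X_t$ is uniformly continuous in $\|\cdot\|_{1,R'}$, so one threshold for $h$ in \eqref{eq:att} serves all $t$. Take $h=1/L$ below it, with $L$ an integer, and use the subscript $i$ for the time $ih$. Choose $\Phi_i=I+h(X_i+E_i)$ as in \eqref{eq:att} on $\Ball_{R'}$. Set $S_0=I$ and $S_{i+1}=\Phi_i\circ S_i$. The constants $C$ below do not depend on $\gamma$ or $h$.

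We have $G_{i+1}=(I+hX_i)\circ G_i+O(h^2)$ in $\|\cdot\|_{1,R}$. As long as $|S_i|_R\le R'$, the errors $b_i=|S_i-G_i|_R$ obey
\[
b_{i+1}\le(1+Ch)b_i+\gamma h+Ch^2 .
\]
Thus $b_i\le C(\gamma+h)$. For small $\gamma$ and $h$, this keeps $|S_i|_R\le R'$ for all $i\le L$. Since $DX_t$ is Lipschitz on $\Ball_{R'}$,
\[
D\Phi_i\circ S_i=DG_{i+1}(DG_i)^{-1}+hW_i,
\]
with $\|W_i\|_R\le\eta+C(\gamma+h)$. Hence $Z_i=(DG_i)^{-1}DS_i$ satisfies $Z_0=I$ and
\[
Z_{i+1}=\big(I+h(DG_{i+1})^{-1}W_i\,DG_i\big)Z_i .
\]
It follows that $\|Z_L-I\|_R\le\exp(\kappa^2\eta+C(\gamma+h))-1$. Take $S=S_L$ with $\gamma$ and $h$ small.
\end{proof}

Let $\mathfrak t(\mathcal M)$ be the set of polynomial fields $f$ such that $f$ and $-f$ are $0$-attainable by $\mathcal M$ on every ball.

\begin{lem}\label{lem:bracket}
$\mathfrak t(\mathcal M)$ is a Lie algebra that contains $\mathfrak g$.
\end{lem}
\begin{proof}
For small $|h|$, the filter $I+hE\Delta^j$ belongs to $\Sigma$. So does the static map $I+h\phi$, once $\phi$ is cut off outside a large ball. Hence the generators of $\mathfrak g$ lie in $\mathfrak t(\mathcal M)$. Rescaling $h$ and composing two maps of the form \eqref{eq:att} show that $\mathfrak t(\mathcal M)$ is a vector space.

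Let $f,g\in\mathfrak t(\mathcal M)$ and fix $R$. Multiply both by a compactly supported cutoff that leaves them unchanged on $\Ball_{R+3}$. For small $s$, Lemma~\ref{lem:path} with $\eta=0$ shows that $\exp(\pm sf)$ and $\exp(\pm sg)$ are limits of elements of $\mathcal M$ in $\|\cdot\|_{1,R+1}$. Therefore
\[
\exp(-sf)\circ\exp(-sg)\circ\exp(sf)\circ\exp(sg)
\]
is such a limit in $\|\cdot\|_{1,R}$. By Taylor's formula, it equals $I+s^2[f,g]+O(s^3)$ in this seminorm. Taking $s=\sqrt h$ shows that $[f,g]$ is $0$-attainable, and the same applies to $[g,f]$.
\end{proof}

The traces of a field can be changed while its values hardly move. For a smooth, cyclically invariant scalar function $\theta(\xi_0,\dots,\xi_{N-1})$ and $\mu>0$, define
\[
Q_N^\mu\theta=\mu\sin\Big(\frac{\xi_N-\xi_0}{\mu}\Big)\,\theta(\xi_0,\dots,\xi_{N-1}),
\]
where the sine acts componentwise. Differentiating, and using $\xi_N=\xi_0$ on $\Per_N$, gives
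\begin{equation}\label{eq:Q1}
\tau_NQ_N^\mu\theta=\theta,\qquad\tau_jQ_N^\mu\theta=0\quad(j>N).
\end{equation}
As $\mu\to0$, the field $Q_N^\mu\theta$ and its traces $\tau_j$ with $j<N$ are $O(\mu)$ on balls, and
\begin{equation}\label{eq:Q2}
\|DQ_N^\mu\theta\|_R\le2\rho^{-N}\max_{\Per_N\cap\Ball_R}|\theta|+O(\mu).
\end{equation}
The field $Q_N^\infty\theta=(\xi_N-\xi_0)\theta$ also satisfies \eqref{eq:Q1}.

\begin{lem}[Trace correction]\label{lem:corr}
Every $X\in\mathcal C$ is $2d_R(X)$-attainable by $\Sigma$ on $\Ball_R$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:fading}(c) and the continuity of $d_R$, we may assume that $X$ is a polynomial in $\xi_0,\dots,\xi_n$. Let $c_N$ be the minimising constants in $d_R(X)$. Starting from $g=X$, perform the updates
\begin{equation}\label{eq:sweep}
g\leftarrow g-Q_N^{\mu_N}(\tau_Ng-c_N),\qquad N=n,n-1,\dots,1 .
\end{equation}
By \eqref{eq:Q1}, the final field has $\tau_Ng=c_N$ for all $N\le n$. Given $\gamma>0$, choose $\mu_n,\dots,\mu_1$ successively so small that each update barely changes the values and the lower traces on $\Ball_R$. By \eqref{eq:Q2}, we can arrange
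\begin{equation}\label{eq:close}
|g-X|_R<\gamma,\qquad\|Dg-DX\|_R<2d_R(X)+\gamma .
\end{equation}

The field $g$ is smooth, but need not be polynomial. Let $\Pi$ denote the procedure \eqref{eq:sweep} with all $\mu_N=\infty$. It fixes $g$, and it maps polynomials in $\xi_0,\dots,\xi_n$ to polynomials with constant traces. Each update uses one derivative, so $\Pi$ is continuous from $C^{n+1}$ to $C^1$ on $\{\max_j|\xi_j|\le R\}$. If a polynomial $p$ is close enough to $g$ in $C^{n+1}$, then $\Pi p$ also satisfies \eqref{eq:close}. By Theorem~\ref{thm:lie} and Lemma~\ref{lem:bracket}, $\Pi p$ is $0$-attainable. Since $\gamma$ was arbitrary, the claim follows.
\end{proof}

\subsection{Approximation by square SSMs}

\begin{thm}[Square SSMs]\label{thm:main}
Let $m\ge1$, $F\in\mathcal G$, $R>0$ and $\delta=\delta_R(F)$. For each $\varepsilon>0$, there exists $S\in\Sigma$ with
\[
|S-F|_R\le\varepsilon,\qquad\mathcal E_R(F,S)\le e^{2\delta}-1+\varepsilon .
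\]
Conversely, every square SSM has $\mathcal E_R(F,S)\ge1-e^{-\delta}$.
\end{thm}
\begin{proof}
The converse is Proposition~\ref{prop:lower}. For the first claim, we construct a path that ends near $F$ and whose velocity has almost constant traces.

\emph{Step 1: normalisation.}
Write $F=F(0)+H\circ F^\circ$, where $H=DF(0)$. The sequence $F(0)$ is constant, and $H$ is a time-invariant filter that is invertible in $\mathcal B$. Its finite impulse response truncations $H_n$ converge to $H$ in $\mathcal B$. Hence $F(0)+H_n$ is a layer of $\Sigma$ for large $n$. If $S$ approximates $F^\circ$, then $F(0)+H_n\circ S$ approximates $F$, with a relative incremental error tending to $\mathcal E_R(F^\circ,S)$. Moreover, $\delta_R(F^\circ)=\delta$ by \eqref{eq:rules}. We may thus assume $F(0)=0$ and $DF(0)=I$. Then
\begin{equation}\label{eq:scale}
F_t(u)=\frac{F(tu)}t=\int_0^1DF(stu)\,u\,ds
\end{equation}
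is a smooth path in $\mathcal G$ from $I$ to $F$, with inverse $(F^{-1})_t$. Its derivative is $DF_t(u)=DF(tu)$.

\emph{Step 2: the corrected path.}
Put
\[
R_1=1+\sup_t|F_t|_{R+1},\qquad R_2=2+\sup_t|F_t^{-1}|_{R_1},
\]
and $\Lambda_N=\Lambda_N(R_2)$. Let $c_N$ be the minimising constants in $\delta_R(F)$, and define
\[
\theta_{N,t}(u)=tc_N-\lambda_NF(tu),\qquad u\in\Per_N .
\]
Since $\lambda_NF(0)=0$, we have $\theta_{N,0}=0$, and $|\theta_{N,t}|\le2\Lambda_N$ on $\Ball_{R_2}$. Fix $n$ and a compactly supported cutoff $\chi(\xi_0,\dots,\xi_n)$ that equals one on $\Ball_{R_2+1}$. For $s,t\in[0,1]$, set
\begin{gather*}
g_t=\chi\sum_{N=1}^nQ_N^\mu\theta_{N,t},\qquad\Psi_{s,t}=\exp(sg_t),\\
G_t=F_t\circ\Psi_{1,t}.
\end{gather*}
Then $G_t$ is a smooth path in $\mathcal G$ with $G_0=I$.

In the estimates below, $n$ is fixed and $\mu\to0$. Globally, $g_t$ and $\partial_tg_t$ are $O(\mu)$, while $Dg_t=O(1)$. By Gronwall's inequality,
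\begin{equation}\label{eq:small}
\Psi_{s,t}^{\pm1}-I=O(\mu),\qquad\partial_t\Psi_{s,t}=O(\mu)
\end{equation}
in the supremum norm. Hence, for small $\mu$, we have $|G_t|_R\le R_1-1$ and $|G_t^{-1}|_{R_1}\le R_2-1$. By \eqref{eq:Q2}, also
\[
\|Dg_t\|_{R_2}\le1+4\sum_{N\ge1}\rho^{-N}\Lambda_N .
\]
The variational equation then bounds $\|DG_t\|_R$ and $\|(DG_t)^{-1}\|_R$ by a number $\kappa$ that depends on neither $n$ nor $\mu$.

\emph{Step 3: traces of the velocity.}
Let $X_t=\dot G_t\circ G_t^{-1}$ and $u\in\Per_N\cap\Ball_{R_2-1}$. By \eqref{eq:rules}, $\tau_NX_t(G_tu)=\partial_t\lambda_NG_t(u)$, and
\[
\lambda_NG_t(u)=\lambda_NF(t\Psi_{1,t}u)+\int_0^1\tau_Ng_t(\Psi_{s,t}u)\,ds .
\]
For $N>n$, the integral vanishes. For small $\mu$, both $t\Psi_{1,t}u$ and its $t$-derivative lie in $\Ball_{R_2}$. Hence $|\partial_t\lambda_NG_t(u)|\le\Lambda_N$.

For $N\le n$, we have $\tau_Ng_t=\theta_{N,t}+r_{N,t}$ on $\Ball_{R_2}$. The remainder is a finite sum of terms $\mu\sin(\ell(u)/\mu)\,b(t,u)$, where $\ell$ is linear and $b$ is smooth and independent of $\mu$. So $\partial_tr_{N,t}=O(\mu)$ and $Dr_{N,t}=O(1)$. With \eqref{eq:small}, this gives
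\begin{align*}
\partial_t\lambda_NG_t(u)&=\partial_t\big(\lambda_NF(tu)+\theta_{N,t}(u)\big)+O(\mu)\\
&=c_N+O(\mu).
\end{align*}
Every point of $\Per_N\cap\Ball_{R_1}$ equals $G_tu$ for such a $u$. Therefore, uniformly in $t$,
\[
d_{R_1}(X_t)\le\sum_{N>n}\rho^{-N}\Lambda_N+O(\mu).
\]
By \eqref{eq:sum}, this is arbitrarily small if we take $n$ large and then $\mu$ small. As $\kappa$ is fixed, Lemmas~\ref{lem:corr} and~\ref{lem:path} provide $S\in\Sigma$ for which $|S-G_1|_R$ and $\mathcal E_R(G_1,S)$ are arbitrarily small.

\emph{Step 4: the endpoint.}
By \eqref{eq:small}, $|G_1-F|_R=O(\mu)$, and $(DF)^{-1}DG_1=D\Psi_{1,1}+O(\mu)$ in $\|\cdot\|_R$. Flow lines that start in $\Ball_R$ stay in $\Ball_{R+O(\mu)}$. On that ball, \eqref{eq:Q2} and the choice of $c_N$ give $\|Dg_1\|\le2\delta+O(\mu)$. The variational equation yields
\[
\|D\Psi_{1,1}-I\|_R\le e^{2\delta+O(\mu)}-1 .
\]
The result follows because $(DF)^{-1}DS$ is the product of $(DF)^{-1}DG_1$ and $(DG_1)^{-1}DS$.
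\end{proof}

For small $\delta$, the two bounds determine the best error up to a factor of about two. Whether the floor vanishes does not depend on the particular incremental norm.

\begin{cor}[Exact characterisation]\label{cor:iff}
For $F\in\mathcal G$, $R>0$ and $p\in[1,\infty]$, the following are equivalent.
\begin{enumerate}
\item[(a)] There are square SSMs $S_i$ such that the incremental $\ell^p$ gain of $S_i-F$ on $\Ball_R$ tends to zero.
\item[(b)] For every $N$, $\lambda_NF$ is constant on $\Per_N\cap\Ball_R$.
\item[(c)] There are $S_i\in\Sigma$ with $\|S_i-F\|_{1,R}\to0$.
\end{enumerate}
\end{cor}
\begin{proof}
Theorem~\ref{thm:main} gives (b)$\Rightarrow$(c), and (c)$\Rightarrow$(a) is immediate. Assume (a). Perturbing a single sample shows that $DS_i(u)\to DF(u)$ entrywise in the interior of $\Ball_R$. Now $\lambda_N$ is a continuous function of finitely many entries. By the proof of Proposition~\ref{prop:lower}, $\lambda_NS_i$ takes a single value wherever it is defined. This gives (b) in the interior, and on $\Ball_R$ by continuity.
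\end{proof}

The setpoint test of \cite{Schoukens} cannot replace (b). For small $b\ne0$, the plant $F(u)_k=u_k+b\cos(u_k-u_{k-1})$ belongs to $\mathcal G$, and $DF=I$ at every setpoint. However, $\lambda_2F=q^2/(2-2q^2)$ with $q=b\sin(u_0-u_1)$, which is not constant.

\subsection{Approximation with one lifted feature}

\begin{thm}[Lifted SSMs]\label{thm:lift}
For every $F\in\mathcal G$, $R>0$ and $\varepsilon>0$, there exists $S\in\Sigma^+$ with $\|S-F\|_{1,R}\le\varepsilon$.
\end{thm}
\begin{proof}
Let $\psi:\R^m\to\R$ be smooth and compactly supported. The lifting $\mathcal S_u(u)=(u,\psi(u))$ is bi-Lipschitz. Followed by a finite impulse response LRU, it realises the layer
\begin{equation}\label{eq:skip}
y_k=u_k+h\,\psi(u_{k-n})\,e_1 .
\end{equation}
For small $|h|$, this layer belongs to $\mathcal G$, by the contraction mapping theorem and the Neumann series in $\mathcal B$. Hence $\mathfrak t(\Sigma^+)$ contains $f_n=\frac m2(e_1^{\mathsf T}\xi_n)^2e_1$ for each $n\ge1$. This field has $\tau_nf_n=\frac1n\sum_{k=0}^{n-1}e_1^{\mathsf T}\xi_k$, and its other traces vanish.

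We show by induction on $n$ that $\mathfrak t(\Sigma^+)$ contains each polynomial field $f$ whose traces $\tau_Nf$ are constant for $N>n$. For $n=0$, this is Theorem~\ref{thm:lie} with Lemma~\ref{lem:bracket}. For $n\ge1$, put $\theta=\tau_nf$ and $g=\theta(\xi_0,\dots,\xi_{n-1})e_1$. Then $\tau_Ng=0$ for $N\ge n$, so $g\in\mathfrak t(\Sigma^+)$ by the induction hypothesis. By \eqref{eq:trbr}, $\tau_n[f_n,g]=\theta$, and $\tau_N[f_n,g]=0$ for $N>n$. The induction hypothesis therefore applies to $f-[f_n,g]$, and $f\in\mathfrak t(\Sigma^+)$.

Thus all polynomial fields are $0$-attainable. By Lemma~\ref{lem:fading}(c), so is every $X\in\mathcal C$. Normalise $F$ as in Step~1 of the proof of Theorem~\ref{thm:main}, and apply Lemma~\ref{lem:path} with $\eta=0$ to the path \eqref{eq:scale}.
\end{proof}

Since plants with $\delta_R(F)>0$ exist for every $m$, the dimension $n_{\bar u}=m+1$ cannot be reduced to $m$. The layer \eqref{eq:skip} can also be read as a delay and a static map with a skip connection. The proof therefore shows that skip connections, as used for instance in \cite{L2RU}, remove the floor as well.

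\subsection{Controller design for the true plant}
Let $F\in\mathcal G$, and consider the plant
\[
y_k=F(u)_{k-1}+w_k,
\]
where $w$ is an unmeasured disturbance. Given a surrogate $S\in\mathcal G$ and a reference $r$, we use the classical nonlinear internal model controller \cite{IMC}, which here reads
\begin{equation}\label{eq:imc}
v_k=v_{k-1}+r_k-y_k\quad(k\ge0),\qquad u=S^{-1}(v).
\end{equation}
Before time zero, the loop is open and the surrogate runs alongside the plant, so that $v=S(u)$. The past $(v_k)_{k<0}$ thus serves as the initial condition.

\begin{thm}[Closed loop]\label{thm:control}
Let $F\in\mathcal G$, $R>0$ and $0<\varepsilon<\min(\rho,R)$. There exists $S\in\Sigma^+$ with $\|F\circ S^{-1}-I\|_{1,R}\le\varepsilon$. For any such $S$, suppose that $|v_k|\le R$ for $k<0$ and $|r_k-w_k|\le R-\varepsilon$ for $k\ge0$. Then $v\in\Ball_R$, and the following hold for $k\ge0$.
\begin{enumerate}
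\item[(a)] Two such solutions with the same $r$ and $w$ satisfy $|v_k-v_k'|\le\rho^{k+1}\sup_{l<0}|v_l-v_l'|$. Their inputs and outputs approach each other at the same rate.
\item[(b)] $|y_{k+1}-r_k|\le|w_{k+1}-w_k|+2\varepsilon$.
\item[(c)] If $r$ and $w$ are constant, then $y_k-r=O(\rho^k)$.
\end{enumerate}
\end{thm}
\begin{proof}
For any $\gamma\in(0,1)$, Theorem~\ref{thm:lift} gives $S\in\Sigma^+$ such that $J=S\circ F^{-1}$ satisfies $\|J-I\|_{1,R+1}\le\gamma$. For $v\in\Ball_R$, the map $x\mapsto v+x-J(x)$ is a contraction of $\Ball_{R+1}$. Hence $|J^{-1}-I|_R\le\gamma$ and $\|D(J^{-1})-I\|_R\le\gamma/(1-\gamma)$. Taking $\gamma$ small proves the existence claim.

With $E=F\circ S^{-1}-I$, the closed loop becomes
\[
v_k=r_k-w_k-E(v)_{k-1}.
\]
By causality and induction, $v\in\Ball_R$. Let $a_j$ be the maximum of $|\partial_jE|$ on $\Ball_R$. Lemma~\ref{lem:fading} gives $\sum_j\rho^{-j}a_j\le\varepsilon<\rho$, and
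\[
|v_k-v_k'|\le\sum_{j\ge0}a_j|v_{k-1-j}-v_{k-1-j}'| .
\]
The bound in (a) holds trivially for $k<0$, so it holds for all $k$ by induction. The analogous estimates for $S^{-1}$ and $F\circ S^{-1}$ complete (a). Claim (b) follows from
\[
y_{k+1}=r_k+w_{k+1}-w_k+E(v)_k-E(v)_{k-1}.
\]
For (c), apply (a) with $v_k'=v_{k+1}$, and use $r-y_{k+1}=v_{k+1}-v_k$.
\end{proof}

The floor for square models is more than a limitation of small-gain certificates. The next proof uses normal families, in the tradition of complex-analytic methods for simultaneous stabilisation \cite{Blondel}.

\begin{prop}[Failure of square surrogates]\label{prop:nogo}
Let $m=1$. For each $\rho\in(0,1)$, there are a plant $F\in\mathcal G$ and two constant references with the following property. For every $S\in\Sigma$, the loop \eqref{eq:imc} with $w=0$, linearised at one of the two corresponding equilibria, has a pole of modulus larger than $\rho$.
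\end{prop}
\begin{proof}
At an equilibrium, let $H(z)$ be the transfer function of the linearisation of $F\circ S^{-1}$, with $z$ the delay variable. It is analytic and zero-free on $\Omega=\{|z|<1/\rho\}$. The closed-loop poles of modulus larger than $\rho$ are the reciprocals of the zeros of $1-z+zH(z)$ in $\Omega$.

We claim that $|H'(0)/H(0)|$ is bounded by a constant $C_\rho$ over all zero-free analytic $H$ for which no such zero exists. Take a sequence $H_i$ of such functions. On $\Omega\setminus\{0,1\}$, the functions $zH_i/(z-1)$ omit the values $0$ and $1$. By Montel's theorem, a subsequence of $H_i$ converges there locally uniformly, either to $\infty$ or to an analytic function. In the first case, Rouch\'e's theorem gives a zero of $1-z+zH_i$ near $0$, which is excluded. In the second case, the maximum principle extends the convergence to $\Omega$. The limit is not identically zero, since otherwise $1-z+zH_i$ would have a zero near $1$. By Hurwitz's theorem, the limit is zero-free. Hence $H_i'(0)/H_i(0)$ converges along the subsequence, which proves the claim.

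Let $a=\frac\rho2\sin$, and let $F_0\in\mathcal G$ be the system $y_k=a(y_{k-1})+u_k-a(u_k)$. It fixes every constant signal $c$, and $\lambda_1F_0(c)=\frac\rho2\cos c$. Let $F$ be a cascade of $p>2C_\rho/\rho$ copies of $F_0$. At the references $0$ and $\pi$,
\[
H'(0)/H(0)=\pm p\rho/2-\lambda_1S,
\]
with the same constant $\lambda_1S$. One of these two numbers exceeds $C_\rho$ in modulus.
\end{proof}

\section{Numerical Example}\label{sec:ex}
Consider a normalised first-order model of a DC motor with smoothed Coulomb friction,
\[
\omega_{k+1}=a(\omega_k)+u_k,\qquad a(\omega)=0.9\,\omega-0.02\,s(\omega).
\]
Here $s$ is a smooth odd saturation with $0\le s'\le1$, $s'(0)=1$ and $s'(1)=0$. The operator $F(u)_k=\omega_{k+1}$ belongs to $\mathcal G$ for $\rho\in(0.9,1)$, and the bounds can be evaluated in closed form.

The inverse system has $M^\times=0$, so \eqref{eq:floquet} gives $\lambda_NF=\frac1N\prod_{k=0}^{N-1}a'(\omega_k)$. The slope $a'$ ranges over $[0.88,0.9]$. For $R\ge0.12$, both extremes occur at equilibria with inputs in $\Ball_R$. Hence
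\[
\delta_R(F)=\sum_{N\ge1}\frac{0.9^N-0.88^N}{2N\rho^N}=\frac12\log\frac{\rho-0.88}{\rho-0.9}.
\]
For $\rho=0.95$, this gives $e^{2\delta}=1.4$.

By Theorem~\ref{thm:main}, cascades of scalar filters and scalar bi-Lipschitz maps can simulate this motor to any accuracy. Nevertheless, their best relative incremental error lies between $15\%$ and $40\%$. With $n_{\bar u}=2$, both errors can be made arbitrarily small, and Theorem~\ref{thm:control} applies to the motor itself.

\section{Conclusions}\label{sec:con}
For smooth stably invertible plants and inputs of bounded amplitude, we have quantified the cost of square bi-Lipschitz scaffoldings in deep SSMs. There is no cost in simulation error. The cost in incremental error is bounded on both sides by the variation of the periodic poles and zeros. One lifted feature per layer removes it and allows contraction guarantees to pass from the surrogate to the plant.

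These are existence results, with arbitrary smooth scaffoldings. Bounds on the depth and on the amount of data needed for identification remain open, as does the exact value of the floor. Plants that are unstable or non-minimum phase are not covered.

\end{document}
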